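# CONSTRAINED AND PENALIZED LEAST SQUARES UNDER GAUSSIAN NOISE DIFFER BY AT MOST ONE DEGREE OF FREEDOM PER REGULARIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained and penalized forms of regularized least squares trace the same Pareto curve, but the parameters that make them agree depend on the noise in the data. We prove that ignoring this dependence has a dimension-free cost. Consider any matrix, $k$ convex regularizers that are coercive functions of linear images (norms and seminorms, for example), and Gaussian noise with variance $\nu^2$ per entry. Every strictly feasible constrained problem has a penalized counterpart whose fitted values are within $k\nu^2$ of its own in mean square. The converse holds for positive penalties. The matched parameters depend on the signal and the noise level, but not on the realization of the noise, and the constant $k$ is sharp.

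The same inequality shows that the standard recipe for the statistical dimension is accurate to within one, for every finite convex regularizer and every signal that does not minimize it. The recipe therefore locates the phase transition for recovery from Gaussian measurements in all such cases. Basis pursuit denoise behaves differently: with $m$ measurements, its mean-square distance from a given Lasso solution can be of order $\nu^2\sqrt m$ for every choice of its parameter.

**Key words.** basis pursuit, Lasso, Pareto curve, duality, statistical dimension, phase transition, concentration of measure

**AMS subject classifications.** 90C25, 62J07, 60E15, 94A12

## 1. Constrained and penalized least squares

Let $A$ be an $m$-by-$n$ matrix, $b$ an $m$-vector, and $f=(f_1,\dots,f_k)$ a vector of convex regularizers. The regularizers can enter a least-squares problem as constraints or as penalties:

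$$(\mathrm{LS}_\tau)\qquad \operatorname*{minimize}_x\ \|Ax-b\|_2\quad\text{subject to}\quad f(x)\le\tau,$$

$$(\mathrm{QP}_\lambda)\qquad \operatorname*{minimize}_x\ \|Ax-b\|_2^2+\lambda^Tf(x).$$

When $k=1$ there is a third formulation,

$$(\mathrm{BP}_\sigma)\qquad \operatorname*{minimize}_x\ f(x)\quad\text{subject to}\quad \|Ax-b\|_2\le\sigma.$$

We denote solutions by $x_\tau$, $x_\lambda$, and $x_\sigma$. For the one-norm, $(\mathrm{LS}_\tau)$ is the Lasso and $(\mathrm{BP}_\sigma)$ is basis pursuit denoise.

Van den Berg and Friedlander [4] treat these problems as parameterizations of one Pareto curve, and use its derivative to pass between them. They point out that the matching parameter values are generally unavailable in advance. These values depend on $b$, and hence on the noise. With their parameters held fixed, the three problems define different estimators.

We ask how much is lost by fixing the correspondence before the noise is drawn. Between $(\mathrm{LS}_\tau)$ and $(\mathrm{QP}_\lambda)$ the loss is at most one degree of freedom per regularizer. For example, let $f$ be the one-norm and $b\sim N(b_0,\nu^2I)$. Given $\lambda>0$, set $\tau=\mathbb E\|x_\lambda\|_1$. Or, given $\tau>0$, set $\lambda=2\,\mathbb E\|A^T(b-Ax_\tau)\|_\infty$. In either case,

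$$\mathbb E\|Ax_\tau-Ax_\lambda\|_2^2\le\nu^2. \tag{1.1}$$

There is no condition on $A$ or $b_0$, and the right-hand side is the error made in estimating a single scalar. The matched parameters depend on $b_0$, so (1.1) compares estimators and is not a tuning rule. It concerns the fitted values $Ax$, because $x$ need not be unique.

**1.1. Recovery thresholds.** The same question arises in noiseless compressed sensing. Let $f$ be a single finite convex regularizer, $x_0$ a signal that does not minimize it, and $g$ a standard Gaussian $n$-vector. Recovery of $x_0$ from Gaussian measurements has a phase transition [2] at the statistical dimension

$$\delta=\mathbb E\inf_{\lambda\ge0}\operatorname{dist}^2\big(g,\lambda\,\partial f(x_0)\big).$$

This quantity is rarely computable. The standard recipe [2, 7, 22] replaces it by the upper bound

$$J_*=\inf_{\lambda\ge0}\mathbb E\operatorname{dist}^2\big(g,\lambda\,\partial f(x_0)\big),$$

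in which the multiplier is fixed before $g$ is drawn. Daei et al. [9] record as an open question whether this bound is sharp for general structured signals. We prove that, for every such $f$ and $x_0$,

$$\delta\le J_*\le\delta+1. \tag{1.2}$$

**1.2. Approach.** Freezing a parameter at a wrong value incurs a duality gap. The optimal parameter may be an irregular function of the data, but the signed square root of the gap is always 1-Lipschitz. The paper develops this observation in four parts.

*An exchange inequality (section 2).* For a class of jointly convex functions, minimizing over $k$ parameters after averaging over the noise, instead of before, costs at most $k\nu^2$. For Gaussian noise, a compactness condition and Gromov's waist theorem give domination by $\nu^2\chi_k^2$.

*Matching the parameters (section 3).* We apply this inequality to the duality gap between $(\mathrm{LS}_\tau)$ and $(\mathrm{QP}_\lambda)$, and identify the matched parameters. For one regularizer and Gaussian noise, we also compare the two entire solution paths.

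*Phase transitions (section 4).* We prove (1.2) and its analogue for $k$ regularizers with a common descent direction. A fixed weighted sum then attains, to within $k$, the best statistical dimension of any monotone combination.

*Limits of the equivalence (section 5).* The constants are sharp. No dimension-free bound holds for $(\mathrm{BP}_\sigma)$, or for noise that is merely independent and bounded.

**1.3. Assumptions.** The next assumption is used in sections 3 and 5 to ensure that solutions exist. It covers every norm and seminorm, including total variation.

ASSUMPTION 1.1. *Each regularizer has the form $f_j(x)=\kappa_j(L_jx)$, where $L_j$ is a matrix and $\kappa_j$ is a finite, nonnegative, convex function with bounded level sets.*

The matrix $A$ is fixed, except in section 4, and $b$ is random with mean $b_0$. We do not require $b_0\in\operatorname{range}(A)$.

ASSUMPTION 1.2. *Every 1-Lipschitz function $h:\mathbb R^m\to\mathbb R$ satisfies $\operatorname{Var}h(b)\le\nu^2$.*

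The best such $\nu^2$ is the spread constant of [1]. It is at most the Poincaré constant of the law of $b$ [17]. Thus Assumption 1.2 holds for $b\sim N(b_0,\nu^2I)$. It also holds for independent, identically distributed uniform or Laplace errors, with $\nu$ a constant multiple of their standard deviation. It implies that $\mathbb E\|b\|_2^2<\infty$.

We write $X\preceq Y$ if $\mathbb P(X>t)\le\mathbb P(Y>t)$ for all $t$. The variable $Z$ is standard normal with distribution function $\Phi$. Vector inequalities are componentwise.

**1.4. Related work.**

*Comparing the formulations.* Haltmeier et al. [14] note that the data dependence of the correspondence makes it hard to translate between constrained and penalized estimators. The two forms often receive separate analyses, as in trend filtering [13]. For Gaussian $A$, Oymak et al. [20] compare them in the small-noise regime. Berk et al. [5, 6] study how sensitive each of the three one-norm problems is to its parameter, and show that $(\mathrm{BP}_\sigma)$ can be suboptimal for very sparse signals. Concentration of the error of each estimator separately is established by Chatterjee [8] and by Bellec and Tsybakov [3]. We know of no earlier dimension-free bound on the distance between the estimators.

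*The error in the recipe.* For a norm, Amelunxen et al. [2, Theorem 4.3] bound $J_*-\delta$ by

$$2\sup_{s\in\partial f(x_0)}\|s\|_2\,\big/\,f(x_0/\|x_0\|_2).$$

This equals $2\sqrt{n/r}$ for the one-norm and an $r$-sparse sign vector. Its extension to total variation can be arbitrarily large [9]. Foygel and Mackey [11] obtain an error of order $\sqrt\delta$ under a weak decomposability condition, which Zhang et al. [23] verify for one-dimensional total variation. Daei et al. [9] relax that condition, with a bound that still grows with $\delta$ and depends on the geometry of $\partial f(x_0)$.

The proofs in [2, 11] are the closest to ours. They use Gaussian concentration to control the optimal multiplier, whereas we apply it to the square root of the gap.

*Several regularizers.* Oymak et al. [19] prove lower bounds for combinations of norms. Kliesch et al. [16] compare weighted sums with the optimally weighted maximum, which has the smallest descent cone. Theorem 4.1 shows that the two have nearly the same optimal statistical dimension.

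*Stochastic programming and isoperimetry.* The difference bounded in Theorem 2.2 is known in stochastic programming as the expected value of perfect information; its nonnegativity is classical. Cutting at a quantile and applying isoperimetry is Lévy's argument [17], and the waist theorem [12, 15] is its analogue for several parameters.

## 2. Exchanging minimization and expectation

Call $F:\mathbb R^m\to\mathbb R$ *regular* if $F$ is convex and $F-\|\cdot\|_2^2$ is concave. A regular function is differentiable and satisfies

$$0\le F(b+d)-F(b)-\nabla F(b)^Td\le\|d\|_2^2. \tag{2.1}$$

In particular, $F(b)$ is integrable under Assumption 1.2.

Let $U\subseteq\mathbb R^k$ be nonempty and convex. A *regular family* is a jointly convex function $G:\mathbb R^m\times U\to\mathbb R$ such that each $G(\cdot,u)$ is regular and

$$V(b):=\inf_{u\in U}G(b,u)$$

is finite. The infimum of $G$ over any nonempty convex subset of $U$ is again regular. Indeed, partial minimization preserves convexity, and an infimum of concave functions is concave.

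**2.1. The square root of the gap.**

LEMMA 2.1.

(a) *If $F_1\ge F_2$ are regular, then $\sqrt{F_1-F_2}$ is 1-Lipschitz.*

(b) *Let $G$ be a regular family with $k=1$. For $a\in U$, define*

$$p_a(b)=\Big(G(b,a)-\inf_{u\ge a}G(b,u)\Big)^{1/2},\qquad q_a(b)=\Big(G(b,a)-\inf_{u\le a}G(b,u)\Big)^{1/2}.$$

*Then $p_aq_a=0$. The functions $p_a$, $q_a$, and $h_a:=p_a-q_a$ are 1-Lipschitz, and $h_a^2=G(\cdot,a)-V$.*

*Proof.* (a) Let $\psi=F_1-F_2$. By (2.1),

$$0\le\psi(b+d)\le\psi(b)+\nabla\psi(b)^Td+\|d\|_2^2.$$

The choice $d=-\nabla\psi(b)/2$ gives $\|\nabla\psi(b)\|_2\le2\sqrt{\psi(b)}$. Substituting this back gives $\psi(b+d)\le(\sqrt{\psi(b)}+\|d\|_2)^2$ for all $d$.

(b) A convex function of one variable cannot fall below its value at $a$ on both sides of $a$. Hence $p_aq_a=0$ and $h_a^2=\max\{p_a,q_a\}^2=G(\cdot,a)-V$. Part (a) shows that $p_a$ and $q_a$ are 1-Lipschitz.

For $h_a$, it remains to compare points $b,b'$ with $p_a(b)>0$ and $q_a(b')>0$. The sets $\{p_a>0\}$ and $\{q_a>0\}$ are open and disjoint, so the segment from $b$ to $b'$ contains a point $c$ in neither. Then

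$$|h_a(b)-h_a(b')|=p_a(b)+q_a(b')\le\|b-c\|_2+\|c-b'\|_2=\|b-b'\|_2.\qquad\square$$

**2.2. The exchange inequality.**

THEOREM 2.2. *Under Assumption 1.2, every regular family with $k$ parameters satisfies*

$$\mathbb E\inf_{u\in U}G(b,u)\ \le\ \inf_{u\in U}\mathbb E\,G(b,u)\ \le\ \mathbb E\inf_{u\in U}G(b,u)+k\nu^2.$$

*Proof.* Only the second inequality needs proof.

First suppose that $U=[\alpha,\beta]$ and that $G$ is continuous in $u$. Then $h_a(b)$ is continuous in $a$, and $|h_a(b)|\le\max_{a'}|h_{a'}(0)|+\|b\|_2$. By dominated convergence, $\mathbb E h_a(b)$ is continuous in $a$. Because $q_\alpha=0$ and $p_\beta=0$, we have $\mathbb Eh_\alpha\ge0\ge\mathbb Eh_\beta$. Choose $a$ with $\mathbb Eh_a=0$. Lemma 2.1(b) and Assumption 1.2 give

$$\mathbb E[G(b,a)-V(b)]=\mathbb Eh_a^2=\operatorname{Var}h_a\le\nu^2.$$

Next suppose that $U\subset\mathbb R^k$ is compact and that $G$ is continuous in $u$. Let

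$$G_1(b,a)=\min\{G(b,u)\mid u\in U,\ u_1=a\}.$$

This is a regular family on a compact interval, and its infimum is $V$. It is finite, convex, and lower semicontinuous in the scalar $a$, and therefore continuous in $a$. The first case gives an $a$ with $\mathbb EG_1(b,a)\le\mathbb EV(b)+\nu^2$. The restriction of $G$ to the slice $u_1=a$ is a regular family with $k-1$ parameters and infimum $G_1(\cdot,a)$. Induction on $k$ proves the inequality.

For general $U$, take compact convex sets $U_1\subseteq U_2\subseteq\cdots$ whose union is the relative interior of $U$. The convex function $G(b,\cdot)$ is continuous on each $U_i$. Its infimum over $U$ equals its infimum over the relative interior, so $\min_{U_i}G(b,\cdot)$ decreases to $V(b)$. Apply the previous case to $U_i$ and use monotone convergence. $\square$

**2.3. Gaussian data.** For $b\sim N(b_0,\nu^2I)$ we can control the whole distribution of the gap. We use two published results.

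The *Gaussian isoperimetric inequality* [17] states that if a Borel set $S$ satisfies $\mathbb P(b\in S)\ge\Phi(z)$, then $\mathbb P(\operatorname{dist}(b,S)\le\nu t)\ge\Phi(z+t)$ for all $t\ge0$.

The *Gaussian waist theorem* of Gromov [12] (see also Klartag [15]) states that, for $k\le m$, every continuous map from $\mathbb R^m$ to $\mathbb R^k$ has a fiber $S$ with

$$\operatorname{dist}^2(b,S)\preceq\nu^2\chi_k^2. \tag{2.2}$$

For $k>m$, the fiber through $b_0$ satisfies (2.2) trivially.

THEOREM 2.3. *Let $b\sim N(b_0,\nu^2I)$, and let $G$ be a regular family.*

(a) *If the level sets $\{u\in U\mid G(b,u)\le c\}$ are compact for all $b$ and $c$, then some $u_*\in U$ satisfies $G(b,u_*)-V(b)\preceq\nu^2\chi_k^2$.*

(b) *Let $k=1$, and let $s(b)$ be a measurable minimizer of $G(b,\cdot)$. If $a\in U$ and $\mathbb P(s(b)<a)\le\Phi(z)\le\mathbb P(s(b)\le a)$, then $G(b,a)-V(b)\preceq\nu^2(Z-z)^2$.*

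*Proof.* (a) Take $U_i$ as in the proof of Theorem 2.2. The function $G(b,u)+\|u\|_2^2/i$ is a regular family on $U_i$. Denote its minimum by $V_i(b)$ and its unique minimizer by $s_i(b)$. Then $V_i$ decreases pointwise to $V$.

Let $c=(b+b')/2$. Concavity of $V_i-\|\cdot\|_2^2$ and joint convexity of $G$ give, respectively, the two inequalities

$$-\tfrac14\|b-b'\|_2^2\ \le\ V_i(c)-\tfrac12\big(V_i(b)+V_i(b')\big)\ \le\ -\tfrac1{4i}\|s_i(b)-s_i(b')\|_2^2.$$

Thus $s_i$ is continuous, and it has a fiber $S_i=s_i^{-1}(u^i)$ that satisfies (2.2). The nonnegative function $G(\cdot,u^i)+\|u^i\|_2^2/i-V_i$ vanishes on $S_i$. By Lemma 2.1(a) it is at most $\operatorname{dist}^2(\cdot,S_i)$. Therefore

$$G(b,u^i)-V_i(b)\preceq\nu^2\chi_k^2. \tag{2.3}$$

Jensen's inequality now gives $G(b_0,u^i)\le\mathbb EV_1(b)+k\nu^2$. Hence a subsequence of the $u^i$ converges to some $u_*\in U$. Because the level sets are closed, $G(b,u_*)\le\liminf G(b,u^i)$ for every $b$. So $G(b,u_*)-V(b)>t$ implies that $G(b,u^i)-V_i(b)>t$ for all large $i$ in the subsequence. Fatou's lemma and (2.3) complete the proof.

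(b) By convexity, $p_a$ vanishes where $s(b)\le a$, which has probability at least $\Phi(z)$. Likewise, $q_a$ vanishes on a set of probability at least $\Phi(-z)$. Both functions are 1-Lipschitz, so for $t\ge0$ isoperimetry gives

$$\mathbb P(p_a>\nu t)\le\mathbb P(Z-z>t),\qquad \mathbb P(q_a>\nu t)\le\mathbb P(Z-z<-t).$$

Add these inequalities and use Lemma 2.1(b). $\square$

## 3. Matching the parameters

**3.1. The duality gap.** Call $\tau$ *feasible* if $f(x)\le\tau$ for some $x$, and *strictly feasible* if $f(\bar x)<\tau$ for some $\bar x$. Let $\phi(\tau)$ and $W(\lambda)$ be the optimal values of $(\mathrm{LS}_\tau)$ and $(\mathrm{QP}_\lambda)$; both depend on $b$. For feasible $\tau$ and $\lambda\ge0$, define

$$\Delta(\tau,\lambda)=\phi(\tau)^2+\lambda^T\tau-W(\lambda).$$

LEMMA 3.1. *Under Assumption 1.1 the following hold.*

(a) *The feasible $\tau$ form a closed convex set. Both problems have solutions, and their fitted values are unique.*

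(b) *$\inf_\tau\Delta(\tau,\lambda)=0$ for each $\lambda\ge0$, and $\inf_{\lambda\ge0}\Delta(\tau,\lambda)=0$ for each feasible $\tau$.*

(c) *$\|Ax_\tau-Ax_\lambda\|_2^2\le\Delta(\tau,\lambda)$.*

*Proof.* (a) Suppose that $Ax$ and the values $f_j(x)$ are bounded along a sequence. Then $(Ax,L_1x,\dots,L_kx)$ is bounded and lies in a subspace, so a subsequence converges to a point of the same form. The same holds with $A$ or some of the $L_j$ omitted. This proves closedness and existence. It also shows that $\phi^2$, extended by $+\infty$ to infeasible $\tau$, is lower semicontinuous. Uniqueness follows from strict convexity of the squared norm.

(b) The first identity is the formula $W(\lambda)=\inf_\tau\{\phi(\tau)^2+\lambda^T\tau\}$, which follows from the definitions. This infimum is $-\infty$ if $\lambda$ has a negative entry. The second identity is then the biconjugate theorem [21, Theorem 12.2] for the closed convex function $\phi^2$.

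(c) The objective of $(\mathrm{QP}_\lambda)$ remains convex after $\|A(x-x_\lambda)\|_2^2$ is subtracted, and its subdifferential at $x_\lambda$ is unchanged. Hence, for all $x$,

$$\|Ax-b\|_2^2+\lambda^Tf(x)\ge W(\lambda)+\|Ax-Ax_\lambda\|_2^2.$$

Set $x=x_\tau$ and use $f(x_\tau)\le\tau$. $\square$

If $\tau$ is strictly feasible, there is a Lagrange multiplier $\Lambda_\tau\ge0$, that is, a vector with $\Delta(\tau,\Lambda_\tau)=0$ [21, Theorem 28.2]. For the one-norm,

$$\Lambda_\tau=-(\phi^2)'(\tau)=2\|A^T(b-Ax_\tau)\|_\infty.$$

Where $\Lambda_\tau$ or $f(x_\lambda)$ is not unique, any measurable selection may be used.

The gap gives rise to two regular families. For fixed $\lambda\ge0$, the first is

$$G(b,\tau)=\phi(\tau)^2+\lambda^T\tau. \tag{3.1}$$

It is jointly convex by partial minimization. Moreover, $G-\|b\|_2^2$ is an infimum of affine functions of $b$, and so is concave in $b$. For fixed feasible $\tau$, the second is

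$$G(b,\lambda)=\|b\|_2^2+\lambda^T\tau-W(\lambda)=\sup_x\big\{2b^TAx-\|Ax\|_2^2-\lambda^T(f(x)-\tau)\big\}. \tag{3.2}$$

It is jointly convex as a supremum of affine functions. Here $G-\|b\|_2^2$ is concave in $b$ because $W$ is convex in $b$. By Lemma 3.1(b), both families satisfy $G-V=\Delta$.

**3.2. Matching in mean square.**

THEOREM 3.2. *Suppose that Assumptions 1.1 and 1.2 hold.*

(a) *For each feasible $\tau$, $\inf_{\lambda\ge0}\mathbb E\Delta(\tau,\lambda)\le k\nu^2$. For each $\lambda\ge0$, $\inf_\tau\mathbb E\Delta(\tau,\lambda)\le k\nu^2$.*

(b) *If $\lambda>0$ and $\tau=\mathbb Ef(x_\lambda)$, or if $\tau$ is strictly feasible and $\lambda=\mathbb E\Lambda_\tau$, then*

$$\mathbb E\|Ax_\tau-Ax_\lambda\|_2^2\le\mathbb E\Delta(\tau,\lambda)\le k\nu^2.$$

*Proof.* (a) Apply Theorem 2.2 to (3.2) and (3.1).

(b) Let $\lambda>0$. Because $0\le\lambda^Tf(x_\lambda)\le\|b\|_2^2+\lambda^Tf(0)$, the mean $\tau=\mathbb Ef(x_\lambda)$ exists. It is feasible by Lemma 3.1(a). Every $\lambda'\ge0$ satisfies $W(\lambda')\le W(\lambda)+(\lambda'-\lambda)^Tf(x_\lambda)$, so

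$$\mathbb E\Delta(\tau,\lambda')-\mathbb E\Delta(\tau,\lambda)\ge(\lambda'-\lambda)^T\big(\tau-\mathbb Ef(x_\lambda)\big)=0.$$

Thus $\lambda$ attains the first infimum in part (a).

Now let $\tau$ be strictly feasible. The definition of the multiplier gives

$$\phi(\tau')^2\ge\phi(\tau)^2-\Lambda_\tau^T(\tau'-\tau)$$

for all feasible $\tau'$. The choice $\tau'=f(\bar x)$ shows that $\Lambda_\tau^T(\tau-f(\bar x))\le\|A\bar x-b\|_2^2$, so $\Lambda_\tau$ is integrable. With $\lambda=\mathbb E\Lambda_\tau$, taking expectations gives $\mathbb E\Delta(\tau',\lambda)\ge\mathbb E\Delta(\tau,\lambda)$. Thus $\tau$ attains the second infimum in part (a). In both cases Lemma 3.1(c) completes the proof. $\square$

Minkowski's inequality now transfers risk bounds between the formulations. In particular, under the same assumptions,

$$\Big|\inf_\tau\big(\mathbb E\|Ax_\tau-b_0\|_2^2\big)^{1/2}-\inf_{\lambda\ge0}\big(\mathbb E\|Ax_\lambda-b_0\|_2^2\big)^{1/2}\Big|\le\nu\sqrt k.$$

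The matching is also stable, because $\sqrt\Delta$ is 1-Lipschitz in $b$. If the parameters in part (b) are computed for a fixed guess $\tilde b_0$ in place of $b_0$, then the root-mean-square distance between the fits is at most $\nu\sqrt k+\|\tilde b_0-b_0\|_2$.

**3.3. Matching in distribution.** Part (c) of the next result requires no knowledge of $b_0$ or $\nu$. It shows that parameters matched on one data set can be reused on an independent replicate.

THEOREM 3.3. *Suppose that Assumption 1.1 holds and $b\sim N(b_0,\nu^2I)$.*

(a) *For each strictly feasible $\tau$ there is a $\lambda\ge0$, and for each $\lambda>0$ there is a feasible $\tau$, such that*

$$\|Ax_\tau-Ax_\lambda\|_2^2\le\Delta(\tau,\lambda)\preceq\nu^2\chi_k^2.$$

(b) *If $k=1$, the matched parameter in part (a) may be any median of $\Lambda_\tau$ or of $f(x_\lambda)$, respectively.*

(c) *Let $k=1$, and let $b'$ be an independent copy of $b$. If the matched parameter is instead $\Lambda_\tau$ or $f(x_\lambda)$ computed from $b'$, then $\Delta(\tau,\lambda)\preceq2\nu^2\chi_1^2$.*

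*Proof.* (a) Both families have closed level sets. Those of (3.1) are bounded because $\lambda>0$ and $\tau\ge0$. Those of (3.2) are bounded because $G(b,\lambda)\ge2b^TA\bar x-\|A\bar x\|_2^2+\lambda^T(\tau-f(\bar x))$. Apply Theorem 2.3(a).

(b) Minimizers of (3.2) and (3.1) are given by $s(b)=\Lambda_\tau$ and $s(b)=f(x_\lambda)$. Apply Theorem 2.3(b) with $z=0$.

(c) Let $a=s(b')$, and let $\xi$ be an independent uniform variable on $(0,1)$. Define $z$ by

$$\Phi(z)=\mathbb P(s(b)<a\mid b')+\xi\,\mathbb P(s(b)=a\mid b').$$

This is the randomized probability integral transform, so $z$ is standard normal. Apply Theorem 2.3(b) conditionally on $(b',\xi)$. With $Z$ independent of $z$, the difference $Z-z$ is $N(0,2)$. $\square$

**3.4. The entire curve.** For $k=1$, one deterministic change of parameter matches the two solution paths at all points simultaneously. If $\tau\le\tau'$ are feasible, then $Ax_\tau$ lies in the convex set onto which $Ax_{\tau'}$ is the projection of $b$. Therefore

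$$\|Ax_\tau-Ax_{\tau'}\|_2^2\le\phi(\tau)^2-\phi(\tau')^2. \tag{3.3}$$

For $\lambda>0$, define

$$\tau(\lambda)=\mathbb Ef(x_\lambda),\qquad \rho(\lambda)=\mathbb E\big[\phi(\tau(\lambda))^2+\|Ax_\lambda-b\|_2^2\big].$$

COROLLARY 3.4. *Suppose that Assumption 1.1 holds, $k=1$, and $b\sim N(b_0,\nu^2I)$. For $\eta\in(0,1)$, with probability at least $1-\eta$, every $\lambda>0$ satisfies*

$$\|Ax_{\tau(\lambda)}-Ax_\lambda\|_2\le\nu\Big(3+\sqrt{2\log(1/\eta)+4\log\big(2+\rho(\lambda)/\nu^2\big)}\Big).$$

*Proof.* As $\lambda$ increases, $f(x_\lambda)$ does not increase. Hence both terms inside the expectation that defines $\rho$ are nondecreasing in $\lambda$ for every $b$. Thus the sets $I_i=\{\lambda>0\mid i\le\rho(\lambda)/\nu^2<i+1\}$, $i=0,1,\dots$, are intervals.

Fix a nonempty $I_i$ and a point $\lambda_i\in I_i$. Let $\omega(b)$ be the oscillation over $I_i$ of the sum of the two terms. Monotone convergence gives $\mathbb E\omega\le\nu^2$. Because $x_\lambda$ solves the constrained problem with radius $f(x_\lambda)$, inequality (3.3) applies along both paths, and

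$$X_i:=\sup_{\lambda\in I_i}\|Ax_{\tau(\lambda)}-Ax_\lambda\|_2\le\|Ax_{\tau(\lambda_i)}-Ax_{\lambda_i}\|_2+\sqrt{2\omega}.$$

Theorem 3.2(b) gives $\mathbb EX_i\le(1+\sqrt2)\nu\le3\nu$.

Each fit is a proximal map of $b$, and so has the form $(b+N(b))/2$ with $N$ nonexpansive. The difference of two fits is therefore 1-Lipschitz, and so is $X_i$. Gaussian concentration [17] gives $\mathbb P(X_i>3\nu+\nu t)\le e^{-t^2/2}$. Take $t^2=2\log((i+2)^2/\eta)$ and sum over $i$. $\square$

## 4. Phase transitions

In this section $f_1,\dots,f_k$ are arbitrary finite convex functions on $\mathbb R^n$. The descent cone of a function $F$ at $x_0$ is

$$D(F)=\{d\mid F(x_0+td)\le F(x_0)\text{ for some }t>0\}.$$

The statistical dimension of a convex cone $D$ with polar $D^\circ$ is $\delta(D)=\mathbb E\operatorname{dist}^2(g,D^\circ)$, where $g\sim N(0,I)$. It is monotone under inclusion. Define

$$D_*=\bigcap_jD(f_j),\qquad J(\lambda)=\mathbb E\operatorname{dist}^2\Big(g,\sum_j\lambda_j\partial f_j(x_0)\Big),\qquad J_*=\inf_{\lambda\ge0}J(\lambda).$$

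Any regularizer that is a nondecreasing function of $f_1,\dots,f_k$ has a descent cone that contains $D_*$. Thus $\delta(D_*)$ is a lower bound for all such combinations.

**4.1. Accuracy of the recipe.**

THEOREM 4.1. *Suppose that $f(\bar x)<f(x_0)$ for some $\bar x$. Then $J$ has a minimizer $\lambda_*\ge0$, and*

$$\delta(D_*)\le\delta\big(D(\lambda_*^Tf)\big)\le J_*\le\delta(D_*)+k.$$

*In particular, (1.2) holds.*

*Proof.* Write $S_j=\partial f_j(x_0)$, and let $F=\max_j\{f_j-f_j(x_0)\}$. Then $D(F)=D_*$, and $\partial F(x_0)$ is the convex hull of the $S_j$. This hull is compact, and it excludes the origin because $F(\bar x)<F(x_0)$. It follows that $J$ is continuous and coercive on $\lambda\ge0$, so $\lambda_*$ exists. By [21, Corollary 23.7.1], it also follows that

$$D_*^\circ=\bigcup_{\lambda\ge0}\ \sum_j\lambda_jS_j.$$

Let $G(g,\lambda)=\operatorname{dist}^2(g,\sum_j\lambda_jS_j)$. The set of pairs $(\lambda,v)$ with $\lambda\ge0$ and $v\in\sum_j\lambda_jS_j$ is convex, so $G$ is jointly convex. Also, $G-\|g\|_2^2$ is an infimum of affine functions of $g$. Thus $G$ is a regular family with infimum $\operatorname{dist}^2(g,D_*^\circ)$. Theorem 2.2 with $\nu=1$ gives the last inequality.

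The first inequality holds because $D_*\subseteq D(\lambda_*^Tf)$. The second holds because $\sum_j\lambda_{*j}S_j$ consists of subgradients of $\lambda_*^Tf$ at $x_0$, and these lie in the polar of its descent cone. $\square$

**4.2. Recovery and denoising.** Let $A$ have independent standard Gaussian entries, let $D$ be a convex cone, and let $t>0$. The approximate kinematic formula [2, sections 6 and 7] implies the following. Each of the statements

- $\operatorname{null}(A)\cap D=\{0\}$, when $m\ge\delta(D)+t$;
- $\operatorname{null}(A)\cap D\ne\{0\}$, when $m\le\delta(D)-t$

holds with probability at least $1-4\exp\{-t^2/(8(\delta(D)+t))\}$.

COROLLARY 4.2. *Suppose that $f(\bar x)<f(x_0)$ for some $\bar x$, that $A$ is standard Gaussian, and that $t>0$. Each of the following holds with probability at least $1-4\exp\{-t^2/(8(J_*+t))\}$.*

(a) *If $m\ge J_*+t$, then $x_0$ is the unique minimizer of $\lambda_*^Tf(x)$ subject to $Ax=Ax_0$.*

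(b) *If $m\le J_*-k-t$, then some $x\ne x_0$ satisfies $Ax=Ax_0$ and $f(x)\le f(x_0)$. In that case no nondecreasing combination of the regularizers has $x_0$ as its unique minimizer subject to $Ax=Ax_0$, even if the combination depends on $A$.*

*Proof.* Apply the kinematic formula to $D(\lambda_*^Tf)$ in part (a) and to $D_*$ in part (b). By Theorem 4.1, both cones have statistical dimension in $[J_*-k,J_*]$. $\square$

The corollary covers total variation on any graph and one-norm analysis with any operator, at every signal where the regularizer is nonzero.

Donoho et al. [10] predicted that recovery thresholds equal worst-case denoising risks. For $k=1$, let $\hat x$ minimize $\|x-x_0-\nu g\|_2^2+2\nu\lambda f(x)$. Oymak and Hassibi [18] prove that

$$\sup_{\nu>0}\ \mathbb E\|\hat x-x_0\|_2^2/\nu^2=J(\lambda).$$

By Theorem 4.1, the optimally tuned value of this risk is within one of the statistical dimension, for every finite convex $f$ and every $x_0$ that does not minimize it.

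## 5. Limits of the equivalence

**5.1. The constants are sharp.** For Theorem 3.2, take $A=I_k$, $f_j(x)=|x_j|$, and $b=M\mathbf 1+\nu g$, and fix $\tau=(M/2)\mathbf 1$. When $\nu g_j\ge-M/2$, the $j$th entries of $x_\tau$ and $x_\lambda$ are $M/2$ and $(b_j-\lambda_j/2)_+$. They differ by at least $\min\{|\nu g_j-c_j|,M/2\}$, where $c_j=(\lambda_j-M)/2$. Hence

$$\liminf_{M\to\infty}\ \inf_{\lambda\ge0}\ \mathbb E\|x_\tau-x_\lambda\|_2^2\ge k\nu^2.$$

For Theorem 4.1, take $f(x)=|x_1|+\epsilon\|(x_2,\dots,x_n)\|_2$, and let $x_0$ be the first coordinate vector. With $R=\|(g_2,\dots,g_n)\|_2$,

$$G(g,\lambda)=(g_1-\lambda)^2+(R-\epsilon\lambda)_+^2.$$

Let $s$ be the minimizer over $\lambda\ge0$. Strong convexity gives $G(g,\lambda)-G(g,s)\ge(\lambda-s)^2$, so $J_*-\delta\ge\operatorname{Var}s$.

As $n\to\infty$, we have $s=(g_1+\epsilon R)/(1+\epsilon^2)$ with probability tending to one, and $R-\sqrt n$ converges in distribution to $N(0,1/2)$. Therefore

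$$\liminf_{n\to\infty}\operatorname{Var}s\ge\frac{1+\epsilon^2/2}{(1+\epsilon^2)^2},$$

which tends to one as $\epsilon\to0$. Using $k$ copies on disjoint blocks of variables makes the error approach $k$.

**5.2. Basis pursuit denoise.** When $\sigma$ is of the usual size $\nu\sqrt m$, the next result determines the order of the worst-case distance between $(\mathrm{BP}_\sigma)$ and $(\mathrm{LS}_\tau)$. Part (b) is related to the suboptimality found in [5].

THEOREM 5.1. *Let $k=1$, let $f$ be a norm, and let $A$ have full row rank.*

(a) *Under Assumption 1.2, if $\tau\ge0$ and $\sigma=\mathbb E\phi(\tau)$, then $\mathbb E\|Ax_\sigma-Ax_\tau\|_2^2\le2\sigma\nu+\nu^2$.*

(b) *Let $A=I_m$, $f=\|\cdot\|_1$, and $b\sim N(b_0,I)$. For all large $m$ there are $b_0$ and $\tau$ with $\mathbb E\phi(\tau)\le\sqrt{2m}$ and*

$$\inf_{\sigma\ge0}\ \mathbb E\|x_\sigma-x_\tau\|_2^2\ge\sqrt m/40.$$

*Proof.* (a) If $\|b\|_2\le\sigma$, then $x_\sigma=0$. Otherwise, no $x$ with $f(x)\le f(x_\sigma)$ has residual norm below $\sigma$, because shrinking such an $x$ would improve on $x_\sigma$. In both cases $x_\sigma$ solves the constrained problem with radius $f(x_\sigma)$, and its residual norm is $\min\{\sigma,\|b\|_2\}$. Since $\phi(\tau)\le\|b\|_2$, inequality (3.3) gives

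$$\|Ax_\sigma-Ax_\tau\|_2^2\le|\phi(\tau)^2-\sigma^2|\le2\sigma|\phi(\tau)-\sigma|+(\phi(\tau)-\sigma)^2.$$

The distance $\phi(\tau)$ is 1-Lipschitz in $b$, so its variance is at most $\nu^2$. Take expectations.

(b) Let $t=m^{1/4}$, $b_0=(3t,0,\dots,0)$, and $\tau=2t$, and write $b=b_0+g$. The feasible point $(2t,0,\dots,0)$ shows that $\mathbb E\phi(\tau)^2\le m+\sqrt m$.

With probability tending to one, $\|g\|_\infty\le t/4$, and then $x_\tau=(2t,0,\dots,0)$. The vector $x_\sigma$ is obtained by soft-thresholding $b$ at some level $\theta$. If in addition $\|x_\sigma-x_\tau\|_2\le t/4$, then the first entries show that $\theta\in[t/2,3t/2]$. It follows that

$$\sigma^2=\theta^2+\sum_{i\ge2}g_i^2.$$

This confines a $\chi^2_{m-1}$ variable to a fixed interval of length $2\sqrt m$. By the central limit theorem, the probability of that event is at most $2\Phi(1/\sqrt2)-1+o(1)$, uniformly in $\sigma$, and $2\Phi(1/\sqrt2)-1<0.53$. Thus, for large $m$, $\|x_\sigma-x_\tau\|_2^2>\sqrt m/16$ with probability at least $0.4$. $\square$

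For the same problem, Theorem 3.2 gives a $\lambda$ with $\mathbb E\|x_\lambda-x_\tau\|_2^2\le1$.

**5.3. Bounded noise.** Assumption 1.2 cannot be replaced by independence and boundedness.

PROPOSITION 5.2. *Let $A=I_m$, and let $b-b_0$ consist of independent random signs. For all large $m$ there are a vector $b_0$ and a single regularizer satisfying Assumption 1.1 such that, for $\lambda=1$,*

$$\inf_\tau\ \mathbb E\|x_\tau-x_\lambda\|_2^2\ge\sqrt m/128.$$

*Proof.* Let $w=m^{1/4}/2$ and $b_0=(w+2,0,\dots,0)$, and define

$$f(x)=w|x_1|+\sum_{i\ge2}\max\{-4x_i,\ x_i/2,\ 4x_i-7/4\}.$$

For a penalty $\lambda'\in[1/2,3/2]$, the optimality conditions show that the solution has $x_1=b_1-\lambda'w/2$. For $i\ge2$ it has $x_i=0$ if $b_i=-1$, and $x_i=1/2$ if $b_i=1$. Hence

$$f(x_{\lambda'})=wb_1-\lambda'w^2/2+B/4, \tag{5.1}$$

where $B=\#\{i\ge2\mid b_i=1\}$ is binomial and independent of $b_1$.

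Suppose that $\|x_\tau-x_\lambda\|_2\le w/4$. Then the first entry of $x_\tau$ is positive, so $\tau>0$ and $x_\tau=x_{\lambda'}$ with $\lambda'=\Lambda_\tau$. Comparing first entries gives $|\lambda'-1|\le1/2$. The constraint is therefore active, and (5.1) equals $\tau$.

Given $b_1$, this confines $B$ to a fixed interval of length $2w^2=\sqrt m/2$. The probability of that event is at most $2\Phi(1/2)-1+o(1)$, uniformly in $\tau$. For large $m$, the squared distance therefore exceeds $w^2/16=\sqrt m/64$ with probability at least $1/2$. $\square$

## 6. Looking ahead

The parameters in section 3 depend on $A$. For noisy problems with a random matrix, it would be useful to know when they can be chosen independently of $A$, as the weights in Corollary 4.2 are. The present argument does not apply directly, because the optimal values are not convex functions of $A$.

We also do not know whether Theorem 3.3(c) extends to several regularizers with a single replicate. The waist theorem supplies one good fiber, while such an extension would need control of a typical one.

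## REFERENCES

[1] N. Alon, R. Boppana, and J. Spencer, *An asymptotic isoperimetric inequality*, Geom. Funct. Anal., 8 (1998), pp. 411–436.

[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, *Living on the edge: Phase transitions in convex programs with random data*, Inf. Inference, 3 (2014), pp. 224–294.

[3] P. C. Bellec and A. B. Tsybakov, *Bounds on the prediction error of penalized least squares estimators with convex penalty*, in Modern Problems of Stochastic Analysis and Statistics, Springer, 2017.

[4] E. van den Berg and M. P. Friedlander, *Probing the Pareto frontier for basis pursuit solutions*, SIAM J. Sci. Comput., 31 (2008), pp. 890–912.

[5] A. Berk, Y. Plan, and Ö. Yilmaz, *Sensitivity of $\ell_1$ minimization to parameter choice*, Inf. Inference, 10 (2021), pp. 397–453.

[6] A. Berk, Y. Plan, and Ö. Yilmaz, *On the best choice of Lasso program given data parameters*, arXiv:2010.08884, 2020.

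[7] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, *The convex geometry of linear inverse problems*, Found. Comput. Math., 12 (2012), pp. 805–849.

[8] S. Chatterjee, *A new perspective on least squares under convex constraint*, Ann. Statist., 42 (2014), pp. 2340–2381.

[9] S. Daei, F. Haddadi, A. Amini, and M. Lotz, *On the error in phase transition computations for compressed sensing*, IEEE Trans. Inform. Theory, 65 (2019); arXiv:1806.10583.

[10] D. L. Donoho, I. Johnstone, and A. Montanari, *Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising*, IEEE Trans. Inform. Theory, 59 (2013), pp. 3396–3433.

[11] R. Foygel and L. Mackey, *Corrupted sensing: Novel guarantees for separating structured signals*, IEEE Trans. Inform. Theory, 60 (2014), pp. 1223–1247.

[12] M. Gromov, *Isoperimetry of waists and concentration of maps*, Geom. Funct. Anal., 13 (2003), pp. 178–215.

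[13] A. Guntuboyina, D. Lieu, S. Chatterjee, and B. Sen, *Adaptive risk bounds in univariate total variation denoising and trend filtering*, Ann. Statist., 48 (2020), pp. 205–229.

[14] M. Haltmeier, H. Li, and A. Munk, *A variational view on statistical multiscale estimation*, arXiv:2106.05828, 2021.

[15] B. Klartag, *Convex geometry and waist inequalities*, Geom. Funct. Anal., 27 (2017), pp. 130–164.

[16] M. Kliesch, S. J. Szarek, and P. Jung, *Simultaneous structures in convex signal recovery—revisiting the convex combination of norms*, Front. Appl. Math. Stat., 5 (2019), article 23.

[17] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence, RI, 2001.

[18] S. Oymak and B. Hassibi, *Sharp MSE bounds for proximal denoising*, Found. Comput. Math., 16 (2016), pp. 965–1029.

[19] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, *Simultaneously structured models with application to sparse and low-rank matrices*, IEEE Trans. Inform. Theory, 61 (2015), pp. 2886–2908.

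[20] S. Oymak, C. Thrampoulidis, and B. Hassibi, *The squared-error of generalized LASSO: A precise analysis*, arXiv:1311.0830, 2013.

[21] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[22] M. Stojnic, *Various thresholds for $\ell_1$-optimization in compressed sensing*, arXiv:0907.3666, 2009.

[23] B. Zhang, W. Xu, J.-F. Cai, and L. Lai, *Precise phase transition of total variation minimization*, in Proc. IEEE International Conference on Acoustics, Speech and Signal Processing, 2016.
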